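# Axiomatizing Finite Populations in Statistical $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many statistical statements about a finite population are needed to entail all the others. Over a finite signature, the Statistical $\mathcal{EL}$ conditionals that hold in a finite interpretation follow from quadratically many of them. If subconcepts are shared, such a base can be computed in polynomial time. Classical $\mathcal{EL}$ bases capture only the concept inclusions and can be exponential even with sharing. We also prove lower bounds, and determine the complexity of deciding whether a knowledge base fixes all proportions and whether some knowledge base fits given examples.

## 1 Introduction

Statistical description logics express knowledge about proportions in a finite population. In Statistical $\mathcal{EL}$, introduced by Peñaloza and Potyka [17], a knowledge base bounds some relative frequencies, and a query is answered by the tightest interval that follows. These intervals narrow as more statistics of the population are added. Since there are infinitely many queries, it is natural to ask how many statistics it takes until *every* interval is a single point.

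The classical counterpart of this question is well understood. The $\mathcal{EL}$ concept inclusions that hold in a finite interpretation have a finite base [2, 8], but it may need exponentially many axioms [14] and exponential role depth [10]. Hosemann, Jung, Lutz and Rudolph [12] showed that the worst-case size is doubly exponential, and singly exponential if subconcepts are shared. A statistical base has to entail all these inclusions and all proportions besides, so one would expect it to be at least as large.

We show that it can be exponentially smaller. Suppose that there are $m$ concept names and $\rho$ role names, and that $\mathcal{EL}$ distinguishes $n$ kinds of individuals in the population. Then

$$\binom{n+1}{2}+m+\rho n$$

exact proportions determine all others. The concepts involved have role depth at most $n^2$ and, with sharing, can be computed in polynomial time. For $m\ge n\ge2$, the number of statements is optimal in the worst case up to an additive term $n+\rho$. The saving arises because the sizes of pairwise intersections exclude exponentially many combinations of concepts at once.

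Section 2 defines the reasoning problems. Section 3 reconstructs a population from its proportions, and Section 4 uses this to build the base. Section 5 contains the lower bounds. Section 6 shows that the saving can be lost if proportions are rounded or upper bounds are disallowed. Section 7 derives complexity results for completeness and fitting.

## 2 Statistical Bases

We first recall the setting of [17]. Fix a finite signature $\Sigma$ with $m$ concept names and $\rho$ role names. *Concepts* are given by $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$ and are over $\Sigma$ unless stated otherwise. Interpretations $\mathcal I$ have a finite, non-empty domain $\Delta^{\mathcal I}$ and interpret concepts as usual. We write $[C]^{\mathcal I}=|C^{\mathcal I}|$ and call $p_{\mathcal I}(C)=[C]^{\mathcal I}/|\Delta^{\mathcal I}|$ the *proportion* of $C$.

A *conditional* has the form $(C\mid D)[\ell,u]$ with rational $0\le\ell\le u\le1$. It holds in $\mathcal I$ if $D^{\mathcal I}=\emptyset$ or if its *ratio* $[C\sqcap D]^{\mathcal I}/[D]^{\mathcal I}$ lies in $[\ell,u]$. The general concept inclusion (GCI) $D\sqsubseteq C$ is the conditional $(C\mid D)[1,1]$.

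A *knowledge base* (KB) is a finite set of conditionals. It *l-entails* the conditionals that hold in all its models. It *p-entails* $(C\mid D)[\ell,u]$ if $\ell$ and $u$ are the infimum and supremum of the ratio over the models in which $D$ is non-empty, provided there are such models. As in [12], we measure size *with sharing*: each distinct subconcept is stored once. Numbers are written in binary.

**Definition 1 (Base, Complete KB).** A KB is a *base* of $\mathcal I$ if it holds in $\mathcal I$ and l-entails every conditional that holds in $\mathcal I$. A KB is *complete* if it is consistent and $\ell=u$ whenever it p-entails $(C\mid D)[\ell,u]$.

In particular, a base uses no auxiliary symbols.

**Proposition 2.** *If $\mathcal I\models\mathcal K$, the following are equivalent: (i) $\mathcal K$ is a base of $\mathcal I$; (ii) $p_{\mathcal J}=p_{\mathcal I}$ for all models $\mathcal J$ of $\mathcal K$; (iii) $\mathcal K$ is complete.*

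*Proof.* Both (i) and (iii) give (ii) when applied to conditionals with condition $\top$. Conversely, the proportions of $D$ and $C\sqcap D$ determine whether $D$ is empty and, if it is not, the ratio. ∎

Two elements are of the same *kind* if they belong to the same concepts. Throughout, $n$ is the number of kinds in $\mathcal I$, so $n\le|\Delta^{\mathcal I}|$.

**Example 3.** A clinic $\mathcal I_{\mathit{cl}}$ consists of 20 doctors and 80 patients, and nobody is both. Every doctor meets some patients and no doctor. Every patient meets some doctors and no patient. Here $n=2$. The KB

$$\{(\mathsf{Doc}\mid\top)[0.2,0.2],\ (\mathsf{Pat}\mid\top)[0.8,0.8],\ (\mathsf{Doc}\sqcap\mathsf{Pat}\mid\top)[0,0]\}$$

forces everybody to be a doctor or a patient. It is not complete, since it p-entails $(\exists\mathsf{meets}.\mathsf{Doc}\mid\top)[0,1]$.

We study three problems. In each, $\Sigma$ is part of the input.

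**Base Problem:** Given $\mathcal I$, compute a base of $\mathcal I$.

**Completeness Problem:** Given a KB, decide whether it is complete.

**Fitting Problem:** Given finitely many positive and negative example interpretations, decide whether some KB holds in all positive examples and in no negative one.

We use two constructions. A *twin* of an element is a new element with the same concept names and successors, and without predecessors. It is of the same kind as the original. We write $\mathcal I\uplus\mathcal J$ for the disjoint union and $t\mathcal I$ for the disjoint union of $t$ copies. Neither construction changes the concepts to which an existing element belongs.

## 3 Reconstructing a Population

Let $\mathcal X$ be a finite set of concepts. The *profile* of $d\in\Delta^{\mathcal I}$ is $\operatorname{pr}(d)=\{X\in\mathcal X\mid d\in X^{\mathcal I}\}$. Let $\Theta$ be the set of profiles that occur in $\mathcal I$, and let $\Theta(C)=\{\operatorname{pr}(d)\mid d\in C^{\mathcal I}\}$. For $\theta\in\Theta$, let $\pi(\theta)$ be the proportion of elements with profile $\theta$, and let $X_\theta$ be the conjunction of the members of $\theta$. The empty conjunction is $\top$. Thus $d\in X_\theta^{\mathcal I}$ iff $\theta\subseteq\operatorname{pr}(d)$.

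**Definition 4 (Tests, Saturation).** The *tests* for $\mathcal X$ are the concept names and the concepts $\exists r.X_\theta$ with $r\in\Sigma$ and $\theta\in\Theta$. A concept $C$ is *monotone* if $d\in C^{\mathcal I}$ and $\operatorname{pr}(d)\subseteq\operatorname{pr}(e)$ imply $e\in C^{\mathcal I}$. The set $\mathcal X$ is *saturated* if all tests are monotone.

**Lemma 5.** *If $\mathcal X$ is saturated, then every concept is monotone and $|\Theta|=n$. Moreover, $\Theta(C)$ is upward closed in $\Theta$, $p_{\mathcal I}(C)=\sum_{\theta\in\Theta(C)}\pi(\theta)$, and*

$$\Theta(C\sqcap D)=\Theta(C)\cap\Theta(D),\qquad \Theta(\exists r.C)=\bigcup_{\theta\in\Theta(C)}\Theta(\exists r.X_\theta).\tag{1}$$

*Proof.* We prove monotonicity by induction on concepts. Only $\exists r.C$ needs an argument. Let $d$ have an $r$-successor in $C^{\mathcal I}$ with profile $\theta$, and let $\operatorname{pr}(d)\subseteq\operatorname{pr}(e)$. Since the test $\exists r.X_\theta$ is monotone, $e$ has an $r$-successor whose profile includes $\theta$. By induction, this successor is in $C^{\mathcal I}$.

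Hence two elements have the same profile iff they are of the same kind, and $C^{\mathcal I}=\bigcup_{\theta\in\Theta(C)}X_\theta^{\mathcal I}$. The remaining claims follow, since existential restriction distributes over unions. ∎

A saturated set can be found without inspecting any individual. A *proportion query* submits a concept $C$ and receives $p_{\mathcal I}(C)$.

**Theorem 6 (Reconstruction).** *Given only $\Sigma$, at most $n^3(m+\rho n)$ proportion queries suffice to compute a saturated set $\mathcal X$ of concepts of role depth at most $n^2-n$, together with $\Theta$, $\pi$ and an interpretation $\mathcal H$ with domain $\Theta$ such that $C^{\mathcal H}=\Theta(C)$ for all $C$. With sharing, the running time is polynomial in $n$, $|\Sigma|$ and $\log|\Delta^{\mathcal I}|$.*

*Proof.* Start with $\mathcal X=\emptyset$, $\Theta=\{\emptyset\}$ and $\pi(\emptyset)=1$. For a test $Y$, let $\pi_Y(\theta)$ be the proportion of elements that have profile $\theta$ and belong to $Y$. Then

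$$p_{\mathcal I}(X_\theta\sqcap Y)=\sum_{\tau\in\Theta,\ \tau\supseteq\theta}\pi_Y(\tau)\qquad(\theta\in\Theta).\tag{2}$$

This system is triangular with unit diagonal, so $|\Theta|$ queries determine $\pi_Y$. The test $Y$ is monotone iff, for all $\theta\subseteq\tau$ in $\Theta$, $\pi_Y(\theta)>0$ implies $\pi_Y(\tau)=\pi(\tau)$.

In each round, check all tests and stop if they are monotone. Otherwise add one non-monotone test $Y$ to $\mathcal X$. Each profile $\theta$ is then replaced by $\theta\cup\{Y\}$ with weight $\pi_Y(\theta)$ and $\theta$ with weight $\pi(\theta)-\pi_Y(\theta)$. Profiles of weight zero are dropped.

At every stage we have

$$|\mathcal X|\le|\Theta|^2-|\Theta|.\tag{3}$$

Indeed, each value $\mathcal X'$ taken by $\mathcal X$ so far defines the reflexive relation $\theta\cap\mathcal X'\subseteq\tau\cap\mathcal X'$ on the current set $\Theta$. Adding a non-monotone test removed at least one pair from this relation.

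Since $|\Theta|\le n$, there are at most $n^2-n+1\le n^2$ rounds, each with at most $n(m+\rho n)$ queries. The $j$-th concept added is a name or an existential restriction on a conjunction of earlier ones. It thus has role depth at most $j$ and contributes $O(j)$ subconcepts. All weights are multiples of $1/|\Delta^{\mathcal I}|$. This proves the bounds.

Finally, put $\theta\in A^{\mathcal H}$ iff $\pi_A(\theta)>0$, and $(\theta,\tau)\in r^{\mathcal H}$ iff $\pi_{\exists r.X_\tau}(\theta)>0$. Induction using (1) gives $C^{\mathcal H}=\Theta(C)$. ∎

By Lemma 5, the output determines $p_{\mathcal I}(C)$ for every concept $C$.

## 4 Small Bases

Fix a saturated set $\mathcal X$. For $\theta\in\Theta$, let $X_\theta^+$ be the conjunction of $X_\theta$ and all tests $Y$ with $\theta\in\Theta(Y)$. By monotonicity, $X_\theta^+$ and $X_\theta$ have the same extension in $\mathcal I$.

**Definition 7 (Pair Base).** The KB $\mathcal K_{\mathcal I}$ contains $(C\mid\top)[p_{\mathcal I}(C),p_{\mathcal I}(C)]$ for each of the following concepts $C$:

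- (a) $X_\theta\sqcap X_\tau$, for every unordered pair of distinct $\theta,\tau\in\Theta$;
- (b) $X_\theta^+$, for every $\theta\in\Theta$;
- (c) every test.

**Example 8.** For $\mathcal I_{\mathit{cl}}$, the set $\{\mathsf{Doc},\mathsf{Pat}\}$ is saturated. The pair base states seven proportions:

| Proportion | Concepts |
|---|---|
| $0$ | $\mathsf{Doc}\sqcap\mathsf{Pat}$ |
| $0.2$ | $\mathsf{Doc}$, $\ \exists\mathsf{meets}.\mathsf{Pat}$, $\ \mathsf{Doc}\sqcap\exists\mathsf{meets}.\mathsf{Pat}$ |
| $0.8$ | $\mathsf{Pat}$, $\ \exists\mathsf{meets}.\mathsf{Doc}$, $\ \mathsf{Pat}\sqcap\exists\mathsf{meets}.\mathsf{Doc}$ |

In this example the concepts $X_\theta$ partition the domain. In general they overlap, and $\mathcal{EL}$ has no negation to separate them. The following proof separates them by inclusion–exclusion, and then uses that an integer $z$ satisfies $z^2\ge z$, with equality only for $0$ and $1$.

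**Theorem 9 (Small Bases).** *Every interpretation $\mathcal I$ with $n$ kinds has a base of at most $\binom{n+1}{2}+m+\rho n$ conditionals of the form $(C\mid\top)[p,p]$, with role depth at most $n^2$. With sharing, it can be computed in polynomial time.*

*Proof.* Take $\mathcal K_{\mathcal I}$ for the set $\mathcal X$ from Theorem 6. It has at most $\binom n2+n+(m+\rho n)$ conditionals, and that theorem gives the bounds on depth and time. Let $\mathcal J\models\mathcal K_{\mathcal I}$. By Proposition 2, we must show that $p_{\mathcal J}=p_{\mathcal I}$.

On the domain of either interpretation, let $\chi_\theta$ be the indicator function of $X_\theta$. Define functions $\delta_\theta$ by recursion from the maximal profiles downwards, so that

$$\chi_\theta=\sum_{\tau\in\Theta,\ \tau\supseteq\theta}\delta_\tau.\tag{4}$$

Then $\delta_\theta=\chi_\theta+g_\theta$, where $g_\theta$ is an integer linear combination of the $\chi_\tau$ with $\tau\supsetneq\theta$. Its coefficients are the same for $\mathcal I$ and $\mathcal J$. In $\mathcal I$, the function $\delta_\theta$ is the indicator of the elements with profile $\theta$.

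Write $E_{\mathcal I}$ and $E_{\mathcal J}$ for the averages over the two domains. Call a polynomial in the $\chi_\theta$ *fixed* if its two averages agree. Linear combinations of fixed polynomials are fixed. By (a), $\chi_\theta\chi_\tau$ is fixed for $\theta\ne\tau$. If $\tau$ is not minimal in $\Theta$, then $\chi_\tau=\chi_\tau^2$ is also fixed, because it equals $\chi_\theta\chi_\tau$ for any $\theta\in\Theta$ with $\theta\subsetneq\tau$.

*Step 1: in $\mathcal J$, the $\delta_\theta$ are indicators of disjoint sets.* Since $\chi_\theta^2=\chi_\theta$, we have

$$\delta_\theta^2-\delta_\theta=2\chi_\theta g_\theta+g_\theta^2-g_\theta.$$

Only non-minimal profiles occur in $g_\theta$, so this polynomial is fixed. It vanishes in $\mathcal I$ and therefore has average $0$ in $\mathcal J$. It is also non-negative, because $\delta_\theta$ takes integer values. Hence $\delta_\theta$ takes only the values $0$ and $1$ in $\mathcal J$.

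For $\theta\ne\tau$, the product $\delta_\theta\delta_\tau=(\chi_\theta+g_\theta)(\chi_\tau+g_\tau)$ is fixed as well, since any square in its expansion belongs to a non-minimal profile. It vanishes in $\mathcal I$ and is non-negative in $\mathcal J$, so it vanishes in $\mathcal J$.

*Step 2: these sets cover $\Delta^{\mathcal J}$ and have the right sizes.* Let $s=\sum_\theta\delta_\theta$. By Step 1, $s\le1$ in $\mathcal J$. By (b),

$$p_{\mathcal J}(X_\theta)\ \ge\ p_{\mathcal J}(X_\theta^+)=p_{\mathcal I}(X_\theta^+)=p_{\mathcal I}(X_\theta).\tag{5}$$

Every $g_\theta$ is fixed and $E_{\mathcal I}(s)=1$. Therefore

$$1\ \ge\ E_{\mathcal J}(s)=1+\sum_{\theta\in\Theta}\bigl(p_{\mathcal J}(X_\theta)-p_{\mathcal I}(X_\theta)\bigr)\ \ge\ 1.$$

So $s=1$ everywhere in $\mathcal J$, and equality holds in (5). In particular, $X_\theta^{\mathcal J}=(X_\theta^+)^{\mathcal J}$, and all $\chi_\theta$ and $\delta_\theta$ are fixed.

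Each $x\in\Delta^{\mathcal J}$ thus has a unique $h(x)\in\Theta$ with $\delta_{h(x)}(x)=1$. The set $h^{-1}(\theta)$ has proportion $\pi(\theta)$. By (4), $x\in X_\theta^{\mathcal J}$ iff $\theta\subseteq h(x)$.

*Step 3: $h$ preserves all concepts.* Let $\widehat C=h^{-1}(\Theta(C))$. By Lemma 5 and Step 2, this set has proportion $p_{\mathcal I}(C)$, and

$$\widehat C=\bigcup_{\theta\in\Theta(C)}X_\theta^{\mathcal J}.\tag{6}$$

It remains to show that $C^{\mathcal J}=\widehat C$.

First let $Y$ be a test. For $\theta\in\Theta(Y)$ it is a conjunct of $X_\theta^+$, so $X_\theta^{\mathcal J}\subseteq Y^{\mathcal J}$. Hence $\widehat Y\subseteq Y^{\mathcal J}$ by (6). By (c), both sets have the same size, so they are equal.

Now use induction on $C$. Concept names are tests, $\top$ is trivial, and conjunctions follow from (1). Finally, the induction hypothesis together with (6), the case of tests, and (1) give

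$$(\exists r.C)^{\mathcal J}=\bigcup_{\theta\in\Theta(C)}(\exists r.X_\theta)^{\mathcal J}=\bigcup_{\theta\in\Theta(C)}\widehat{\exists r.X_\theta}=\widehat{\exists r.C}.\qquad∎$$

The theorem extends to concepts with inverse roles. Treat each $r^-$ as a further role name, so that $\rho$ doubles and kinds refer to the larger language.

## 5 Lower Bounds

Our first bound applies to every interpretation.

**Proposition 10.** *Every base of an interpretation with $n$ kinds has at least $n-1$ conditionals.*

*Proof.* By adding twins to $\mathcal I$, we can give its kinds any positive rational weights that sum to $1$. Different weights give different proportions, by (2) for a saturated set and $Y=\top$.

A conditional with $D^{\mathcal I}=\emptyset$ remains true under such a change. One with ratio $q$ in $\mathcal I$ remains true if $[C\sqcap D]=q[D]$, which is a rational linear equation in the weights. Fewer than $n-1$ such equations, together with the normalization, admit a rational line of solutions through the original weights. A nearby rational point on this line yields a model with different proportions. ∎

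Next we show that the count in Theorem 9 is within $n+\rho$ of the worst-case optimum when $m\ge n\ge2$.

**Theorem 11.** *For all $m\ge n\ge2$ and $\rho\ge0$, there is an interpretation with $n$ kinds all of whose bases have at least $\binom n2+m+\rho(n-1)$ conditionals.*

*Proof.* Take elements $d_1,\dots,d_n$. Interpret $A_i$ as $\{d_i\}$ for $i\le n$ and as $\emptyset$ for $n<i\le m$. Interpret every role as $\{(d_1,d_1)\}$. Let $\mathcal I$ be obtained by adding a twin $d_i'$ of each $d_i$, and let $\mathcal K$ be a base of $\mathcal I$.

Call a concept *void* if it is empty in $\mathcal I$, and call $(C\mid D)[\ell,u]\in\mathcal K$ void if $C\sqcap D$ is. The *core* of a void conditional is $D$ if $D$ is void, and $C\sqcap D$ otherwise. In the second case $\ell=0$. So a void conditional holds in every interpretation in which its core is empty.

*Void conditionals.* Consider the variants of $\mathcal I$ obtained by one of the following changes:

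1. for $1\le i<j\le n$, move the name $A_j$ from $d_j'$ to $d_i'$;
2. for $n<j\le m$, add the name $A_j$ to $d_1'$;
3. for a role $r$ and $2\le j\le n$, add an $r$-edge from $d_1'$ to $d_j$.

They make the void concepts $A_i\sqcap A_j$, $A_j$ and $\exists r.A_j$ non-empty, respectively. Hence each variant violates $\mathcal K$.

Every concept is a conjunction of *atoms*, that is, of concept names and existential restrictions. Let $G_1$ consist of the atoms that contain $d_1$, let $G_j=\{A_j\}$ for $2\le j\le m$, and let $G_{r,j}$ consist of the atoms equivalent to $\exists r.A_j$, for $2\le j\le n$. These groups are disjoint.

In each variant, one *special* element satisfies exactly the atoms of two groups, namely $G_i\cup G_j$, $G_1\cup G_j$ or $G_1\cup G_{r,j}$. Every other element satisfies either no atom or exactly those of one $G_i$ with $i\le n$. As in $\mathcal I$, each $G_i$ with $i\le n$ is satisfied by exactly two elements.

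A concept is non-void iff its atoms all lie in a single $G_i$ with $i\le n$. Non-void concepts therefore keep their cardinality, and all variants satisfy the non-void conditionals. A void concept can hold only at the special element. The special elements of two different variants share at most one group, and a shared group is some $G_i$ with $i\le n$. So a void concept is non-empty in at most one variant.

Each void conditional thus excludes at most one variant. Consequently, $\mathcal K$ has at least $\binom n2+(m-n)+\rho(n-1)$ void conditionals.

*Non-void conditionals.* Extend $\mathcal I$ by twins so that $x_i$ elements are of the kind of $d_i$, and add $x_0$ elements without names or edges. Void concepts stay empty. As in Proposition 10, each non-void conditional follows from a homogeneous linear equation in $x_0,\dots,x_n$ that is solved by $z=(0,1,\dots,1)$.

Fewer than $n$ such equations have a rational solution $v$ that is not a multiple of $z$. Changing its sign if necessary, we may assume $v_0\ge0$. For small rational $\varepsilon>0$, a suitable multiple of $z+\varepsilon v$ then describes a model of $\mathcal K$ in which $A_1,\dots,A_n$ do not all have proportion $1/n$. So $\mathcal K$ has at least $n$ non-void conditionals. ∎

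Quadratic role depth cannot be avoided either, and polynomial size requires sharing.

**Proposition 12.** *Let $k\ge2$.*

1. *There is an interpretation over $\{A,r\}$ with $2k+4$ elements all of whose bases have role depth at least $k(k+1)$.*
2. *There is an interpretation over $\{A,r,s\}$ with $5k+3$ elements all of whose bases, written without sharing, contain at least $2^k$ occurrences of $A$.*

*Proof.* Say that a concept *separates* $d$ from $e$ if it contains $d$ but not $e$. Suppose that some concept separates $d$ from $e$ and none separates $e$ from $d$. Obtain $\mathcal I$ by adding a twin of $d$, and $\mathcal J$ by adding a twin of $e$ instead. Then $p_{\mathcal I}$ and $p_{\mathcal J}$ differ exactly on the separating concepts. A base of $\mathcal I$ has a conditional $(C\mid D)[\ell,u]$ that fails in $\mathcal J$, so $C$ or $D$ is separating. It therefore suffices to bound separating concepts.

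(1) Take $r$-cycles $a_0,\dots,a_{k-1}$ and $b_0,\dots,b_k$, and let $A$ hold exactly at $a_0,b_1,\dots,b_k$. The walks from $a_1$ and $b_1$ first reach $a_0$ and $b_0$ simultaneously after $k(k+1)-1$ steps. This is thus the least depth of a concept that separates $a_1$ from $b_1$. Add an element $d$ with successors $a_1,b_1$ and an element $e$ with successor $b_1$. Separating $d$ from $e$ takes one more level, and no concept separates $e$ from $d$.

(2) Start with $d_0$ and $e_0$, and let $A$ hold only at $d_0$. For $1\le i\le k$, add five elements with the following successors.

| | $d_i$ | $e_i$ | $a_i$ | $b_i$ | $c_i$ |
|---|---|---|---|---|---|
| $r$ | $c_i$ | $a_i,b_i$ | $d_{i-1}$ | $e_{i-1}$ | $d_{i-1}$ |
| $s$ | none | none | $e_{i-1}$ | $d_{i-1}$ | $d_{i-1}$ |

By induction, no concept separates $e_i$ from $d_i$, while $C_0=A$ and $C_i=\exists r.(\exists r.C_{i-1}\sqcap\exists s.C_{i-1})$ separate $d_i$ from $e_i$. For $i\ge1$, any concept that does so has a conjunct $\exists r.C$ where $C$ contains $c_i$ but neither $a_i$ nor $b_i$. Then $C$ has conjuncts $\exists s.E$ and $\exists r.F$ such that both $E$ and $F$ separate $d_{i-1}$ from $e_{i-1}$. Hence the concept has at least $2^i$ occurrences of $A$. Take $d=d_k$ and $e=e_k$. ∎

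## 6 Rounded and Open Minded KBs

The pair base states exact proportions. We now show that exactness matters even if we only want to entail the GCIs of $\mathcal I$. In this section, KBs may use symbols outside $\Sigma$.

**Definition 13 (Slack).** A model $\mathcal M$ of $\mathcal K$ has *slack* if, for every $(C\mid D)[\ell,u]\in\mathcal K$ with $D^{\mathcal M}\ne\emptyset$, the ratio in $\mathcal M$ is $0$, is $1$, or lies strictly between $\ell$ and $u$.

This covers classical TBoxes, and KBs that report each ratio other than $0$ and $1$ with a positive margin on both sides, however small. For a word $w=r_1\cdots r_j$ of role names, let $\exists w.B$ abbreviate $\exists r_1.\cdots\exists r_j.B$.

**Lemma 14.** *Let $\mathcal K$ have $s$ distinct subconcepts and a model $\mathcal M$ with slack. Let $A,B$ be concept names with $A^{\mathcal M}\ne\emptyset$. If $\mathcal K$ l-entails $A\sqsubseteq\exists w.B$, then $\mathcal M\models A\sqsubseteq\exists w'.B$ for a word $w'$ of length at most $s$ over the letters of $w$.*

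*Proof.* We adapt the canonical model for $\mathcal{EL}$ from [1]. Let $S$ consist of $A$ and the subconcepts of $\mathcal K$. Let $\mathcal N$ have the domain $\{E\in S\mid E^{\mathcal M}\ne\emptyset\}$. Put $E$ into a concept name $P$ iff $E^{\mathcal M}\subseteq P^{\mathcal M}$, and put $(E,F)$ into $r$ iff $E^{\mathcal M}\subseteq(\exists r.F)^{\mathcal M}$. Induction on $C$ shows that $E\in C^{\mathcal N}$ implies $E^{\mathcal M}\subseteq C^{\mathcal M}$, and that the converse holds for $C\in S$.

Hence concepts that are empty in $\mathcal M$ are empty in $\mathcal N$, and GCIs between members of $S$ transfer from $\mathcal M$ to $\mathcal N$. So the conditionals of $\mathcal K$ that have an empty condition, ratio $0$ or ratio $1$ in $\mathcal M$ hold in $t\mathcal M\uplus\mathcal N$ for all $t\ge1$. By slack, the others hold there for large $t$.

It follows that $\mathcal N\models A\sqsubseteq\exists w.B$. Thus $\mathcal N$ has a path labelled $w$ from the element $A$ into $B^{\mathcal N}$. Removing cycles leaves a path of length at most $s$, with some label $w'$. Then $A\in(\exists w'.B)^{\mathcal N}$, and so $A^{\mathcal M}\subseteq(\exists w'.B)^{\mathcal M}$. ∎

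A KB is *open minded* if all its upper bounds are $1$ [17]. Let $\mathcal U$ be the one-element interpretation in which every name and role is full. Its element belongs to every concept.

We apply the lemma to a binary counter. The interpretation $\mathcal I_k$ has the $2k$ elements $(i,b)$ with $1\le i\le k$ and $b\in\{0,1\}$. The name $A$ holds where $b=0$, and $B$ holds where $b=1$. For $1\le j\le k$, the role $r_j$ has the edges

$$(i,1)\to(i,0)\ \text{ for } i<j,\qquad (j,0)\to(j,1),\qquad (i,b)\to(i,b)\ \text{ for } i>j.$$

By Theorem 9, $\mathcal I_k$ has a base over $\Sigma_k=\{A,B,r_1,\dots,r_k\}$ of size polynomial in $k$.

**Theorem 15.** *Let $\mathcal I$ expand $\mathcal I_k$ by any further symbols. Suppose that $\mathcal I\models\mathcal K$ and that $\mathcal K$ l-entails all GCIs over $\Sigma_k$ that hold in $\mathcal I_k$. Then $\mathcal K$ has at least $2^k-1$ distinct subconcepts in each of the following cases:*

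1. *$\mathcal I$ has slack as a model of $\mathcal K$;*
2. *$\mathcal I\uplus\mathcal U$ is also a model of $\mathcal K$;*
3. *$\mathcal K$ is open minded.*

*Proof.* Read a set $\{(i,b_i)\mid1\le i\le k\}$ as the number $\sum_i b_i2^{i-1}$. The partial function $r_j$ is defined on the whole set iff $j$ is the position of the lowest zero bit, and then it increments the number. Hence $\mathcal I_k\models A\sqsubseteq\exists w.B$ for exactly one word $w$ over $r_1,\dots,r_k$, and this word has length $2^k-1$. In case 1, apply Lemma 14 with $\mathcal M=\mathcal I$.

In case 2, apply it with $\mathcal M=2\mathcal I\uplus\mathcal U$, whose GCIs all hold in $\mathcal I$. To check that $\mathcal M$ is a model with slack, take a conditional of $\mathcal K$ and let $a=[C\sqcap D]^{\mathcal I}$ and $b=[D]^{\mathcal I}$. If $a=b$, its ratio is $1$ in both $\mathcal I\uplus\mathcal U$ and $\mathcal M$. If $a<b$, then

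$$\ell\le\frac ab<\frac{2a+1}{2b+1}<\frac{a+1}{b+1}\le u.$$

Case 3 falls under case 2, since adding $\mathcal U$ lowers no ratio and gives ratio $1$ where the condition was empty. ∎

Case 2 shows that Theorem 9 does not extend to the conditionals common to two populations, even if they differ by a single individual.

## 7 Completeness and Fitting

Completeness concerns infinitely many queries. However, a complete KB allows only few kinds by Proposition 10, and so polynomially many queries suffice.

**Theorem 16.** *The Completeness Problem is ExpTime-complete.*

*Proof.* We first recall how to compute the p-entailed interval of a query $(C\mid\top)$ in exponential time. The method is type elimination with linear programming, as in [3, 15].

Let $S$ consist of $\top$ and the subconcepts of $\mathcal K$ and $C$. Let $T$ initially contain all $t\subseteq S$ that contain $\top$ and that contain a conjunction from $S$ iff they contain both conjuncts. Write $t\to_r t'$ if $t$ contains every $\exists r.E\in S$ with $E\in t'$. Let $Q(T)$ be the cone of non-negative rational vectors $(x_t)_{t\in T}$ with

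$$\ell\sum_{F\in t}x_t\le\sum_{E,F\in t}x_t\le u\sum_{F\in t}x_t\qquad\text{for all }(E\mid F)[\ell,u]\in\mathcal K.$$

Repeatedly delete $t$ from $T$ if $x_t=0$ throughout $Q(T)$, or if some $\exists r.E\in t$ has no $t'\in T$ with $E\in t'$ and $t\to_rt'$. No type realized in a model is ever deleted, and the type counts of every model lie in $Q(T)$.

If the final $T$ is non-empty, then $Q(T)$ contains a strictly positive vector, so such vectors are dense in it. Each of them, scaled to integers, gives the type counts of a model: take $x_t$ elements with the names in $t$, and add all edges allowed by $\to_r$. Hence $\mathcal K$ is consistent iff $T\neq\emptyset$. The interval is found by optimizing $\sum_{C\in t}x_t$ over $Q(T)$ subject to $\sum_tx_t=1$.

To decide completeness, reject if $\mathcal K$ is inconsistent. Otherwise run the algorithm of Theorem 6 and answer its queries by p-entailment. Reject as soon as an answer is not a single point. As long as all answers are points, the run is a correct run on every model of $\mathcal K$. By Propositions 2 and 10, we may therefore also reject once $|\Theta|>|\mathcal K|+1$. By (3), only polynomially many queries of polynomial size are made. If the run finishes, its output determines the proportions of every model, and $\mathcal K$ is complete.

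For hardness, we use that consistency of Statistical $\mathcal{EL}$ KBs is ExpTime-hard [4], and relativize as in that paper. Given $\mathcal K$, add a fresh name $R$ to $\Sigma$. Let $C^R$ be obtained from $C$ by recursively replacing each $\exists r.E$ with $\exists r.(R\sqcap E^R)$. Let $\mathcal K'$ contain $(C^R\mid R\sqcap D^R)[\ell,u]$ for each $(C\mid D)[\ell,u]\in\mathcal K$, and $A\sqsubseteq R$ and $\exists r.\top\sqsubseteq R$ for all $A,r\in\Sigma$.

The models of $\mathcal K'$ with empty $R$ are exactly the interpretations in which all symbols are empty. They all have the same proportions. A model with non-empty $R$, restricted to $R$, is a model of $\mathcal K$. Conversely, a model of $\mathcal K$ satisfies $\mathcal K'$ when $R$ is the whole domain. So $\mathcal K'$ is complete iff $\mathcal K$ is inconsistent. ∎

The classical fitting problem asks for a finite set of $\mathcal{EL}$ GCIs, over the symbols of the examples, that holds in all positive examples and in no negative one. It is ExpTime-hard [12, Theorem 5]. (Empty examples, which are admitted there, can be dropped or make the answer trivial.) This holds already for one positive example, since the positive examples can be replaced by their disjoint union. For statistical KBs, their number matters.

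**Theorem 17.** *The Fitting Problem is in P for one positive example. It is ExpTime-complete in general, and already for two positive examples.*

*Proof.* Let $\mathcal I$ be the only positive example. A negative example that satisfies $\mathcal K_{\mathcal I}$ satisfies every KB that holds in $\mathcal I$. So some KB fits iff $\mathcal K_{\mathcal I}$ does, which can be checked in polynomial time.

In general, some KB fits iff each negative example violates a conditional that holds in all positive ones. This depends only on the extensions of concepts in the disjoint union of all examples. These extensions can be enumerated in exponential time by closing those of $\top$ and the names under $\sqcap$ and $\exists r$. For each pair of extensions, check whether the ratio in the negative example is defined and lies outside the convex hull of the ratios defined in the positive ones.

For hardness, take a classical instance with one positive example $\mathcal I$. Use $\mathcal I$ and $\mathcal I\uplus\mathcal U$ as positive examples. Replace each negative example $\mathcal N$ by

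$$\mathcal N'=2t\mathcal I\uplus t\,\mathcal U\uplus\mathcal N,\qquad t=(|\Delta^{\mathcal I}|+1)\,|\Delta^{\mathcal N}|.$$

If $\mathcal N$ violates a GCI that holds in $\mathcal I$, then this GCI holds in both positive examples and fails in $\mathcal N'$.

Suppose instead that $\mathcal N$ satisfies all GCIs of $\mathcal I$, and let $(C\mid D)[\ell,u]$ hold in both positive examples. Let $a,b$ be the cardinalities of $C\sqcap D$ and $D$ in $\mathcal I$, and let $c,e$ be those in $\mathcal N$. In $\mathcal N'$ they are $a'=2ta+t+c$ and $b'=2tb+t+e$.

If $a=b$, then $D\sqsubseteq C$ holds in $\mathcal I$, so $c=e$. The ratio in $\mathcal N'$ is then $1$, as in $\mathcal I\uplus\mathcal U$. If $a<b$, the choice of $t$ gives

$$ba'-ab'=t(b-a)+bc-ae\ge0,$$
$$(a+1)b'-(b+1)a'=t(b-a)+(a+1)e-(b+1)c\ge0.$$

Hence $\ell\le a/b\le a'/b'\le(a+1)/(b+1)\le u$. In both cases $\mathcal N'$ satisfies the conditional, so the two instances have the same answer. ∎

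## 8 Related Work

The closest results are the tight bounds on classical bases and fitting in [12]. Their exponential lower bound on bases is stated for the shared representation used here, but concerns bases consisting of GCIs. Theorem 9 avoids it by using proportions. Forcing a partition by exact proportions, as in Example 3, is the device behind the hardness proofs in [17, 4].

Bases for implications with confidences go back to Luxenburger [16], and Borchmann [5] studied confident GCIs. These constructions rest on the lattice of closed sets, which can be exponentially large. Kriegel [13] axiomatizes GCIs of distributions over interpretations, which is a different semantics. Calders and Goethals [6] use inclusion–exclusion to discard derivable itemset frequencies.

Chakrabarty and Huang [7] reconstruct a coverage function with $m$ sets and $n$ weighted elements from $O(mn)$ queries. Up to complementation, this is reconstruction without roles, and their queries implicitly give a polynomial base in that case. Equation (2) is their refinement step. Theorem 6 combines it with the usual refinement procedure for simulations [11] to handle the infinitely many concepts that roles create. The second-moment argument in Theorem 9 then reduces the number of statements to nearly the worst-case optimum. The gadgets in Proposition 12 are variations on familiar ones: cycles of coprime lengths occur in [10], and exponential lower bounds for distinguishing formulas in [9].

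Our results depend on the counting semantics of [17]. In the type 1 logic of Lutz and Schröder [15], the domain carries a probability distribution, and individuals may have probability zero. Under that semantics, finite bases need not exist.

**Example 18.** Give $\mathcal I_{\mathit{cl}}$ the uniform distribution. Add individuals $z_1,\dots,z_L$ of probability zero, alternately patients and doctors, with $z_1$ a patient and each meeting only the next. Let the original doctors meet only $z_1$. All concepts of role depth at most $L$ keep their probability. However, the probability of having an outgoing path of length $L+2$ drops from $1$ to $0$. Since $L$ is arbitrary, no finite KB determines the probabilities of $\mathcal I_{\mathit{cl}}$.

## 9 Conclusions

Over a finite signature, quadratically many exact proportions determine the whole Statistical $\mathcal{EL}$ theory of a finite interpretation, including its GCIs. With sharing, they can be found in polynomial time from proportion queries alone. For rounded KBs, open minded KBs and pairs of populations, exponential size can be necessary.

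For $m\ge n\ge2$, our bounds on the worst-case number of conditionals differ by $n+\rho$. We leave open the exact value, as well as the optimal number of conditionals over a fixed signature.

## References

1. Baader, F., Brandt, S., Lutz, C.: Pushing the $\mathcal{EL}$ envelope. In: IJCAI (2005)
2. Baader, F., Distel, F.: A finite basis for the set of $\mathcal{EL}$-implications holding in a finite model. In: ICFCA (2008)
3. Baader, F., Ecke, A.: Extending the description logic $\mathcal{ALC}$ with more expressive cardinality constraints on concepts. In: GCAI (2017)
4. Bednarczyk, B.: Statistical $\mathcal{EL}$ is ExpTime-complete. Inf. Process. Lett. 169 (2021). arXiv:1911.00696
5. Borchmann, D.: Learning Terminological Knowledge with High Confidence from Erroneous Data. Ph.D. thesis, TU Dresden (2014)
6. Calders, T., Goethals, B.: Non-derivable itemset mining. Data Min. Knowl. Discov. 14 (2007)
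7. Chakrabarty, D., Huang, Z.: Testing coverage functions. In: ICALP (2012). arXiv:1205.1587
8. Distel, F.: Learning Description Logic Knowledge Bases from Data Using Methods from Formal Concept Analysis. Ph.D. thesis, TU Dresden (2011)
9. Figueira, S., Gorín, D.: On the size of shortest modal descriptions. In: Advances in Modal Logic (2010)
10. Guimarães, R., Ozaki, A., Persia, C., Sertkaya, B.: Mining $\mathcal{EL}^\bot$ bases with adaptable role depth. arXiv:2102.10689 (2021)
11. Henzinger, M.R., Henzinger, T.A., Kopke, P.W.: Computing simulations on finite and infinite graphs. In: FOCS (1995)
12. Hosemann, S., Jung, J.C., Lutz, C., Rudolph, S.: Fitting ontologies and constraints to relational structures. arXiv:2508.13176 (2025)
13. Kriegel, F.: Axiomatization of general concept inclusions in probabilistic description logics. In: KI (2015)
14. Kuznetsov, S.O.: On the intractability of computing the Duquenne–Guigues base. J. Univers. Comput. Sci. 10 (2004)
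15. Lutz, C., Schröder, L.: Probabilistic description logics for subjective uncertainty. In: KR (2010), version with appendix
16. Luxenburger, M.: Implications partielles dans un contexte. Math. Inform. Sci. Humaines 113 (1991)
17. Peñaloza, R., Potyka, N.: Towards statistical reasoning in description logics over finite domains. In: SUM (2017). Full version arXiv:1706.03207
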